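\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Secret Key-based Authentication\\ with Symbolwise Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The description stored by a key-based authentication system usually leaks a positive rate of information about the enrolled source. We ask how much of it must concern individual source symbols when the adversary has side information. For every finite memoryless source, we give a single-letter characterization of the tradeoff between storage, leakage rate, key rate, and the adversary's gain in predicting a withheld symbol of its own observation. The converse rests on a truncated form of Csisz\'ar's sum identity. When the adversary observes an erased copy of the source, this also determines the full tradeoff for leakage about the enrolled symbols. We show that the corresponding formula can fail for other side information. Finally, when the source and the side information have no common part, hiding single symbols costs exactly as much as hiding every fixed attribute of the whole sequence with a randomized encoder: the first layer of the known two-layer scheme must be given up. This can reduce a positive key capacity to zero.
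\end{abstract}

\section{Introduction}

In key-based authentication, an enrolled sequence $X^n$ is mapped to a stored description $M$ and a secret key $S$. A user is accepted if $S$ can be recovered from $M$ and a fresh measurement $Y^n$. Kittichokechai and Caire \cite{KC} studied this system against an adversary who holds $M$ and side information $Z^n$. They measured the loss of privacy by $I(X^n;M,Z^n)/n$ and found its optimal tradeoff with the storage rate and the key rate.

Their scheme has two layers, $U^n$ and $V^n$. The purpose of the first layer is that the adversary can decode it more easily than the user can. Some stored bits then repeat what the adversary already knows, so the leakage rate falls and the key rate rises. However, an adversary who decodes $U^n$ obtains a new observation $U_i$ of each enrolled symbol $X_i$. If the symbols are genetic markers, this may be the very disclosure that matters. A hash of the same length can leak more bits and still say nothing about any marker.

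Is this disclosure a defect of one scheme, or must every code with the same rates make it? For finite memoryless sources we obtain the following answers.
\begin{itemize}
\item For every source, we determine the tradeoff between the three rates of \cite{KC} and the help that $M$ gives in predicting a withheld $Z_i$ (Theorem~\ref{th:pred}).
\item If the adversary sees a random subset of the enrolled symbols, we determine the tradeoff with the average of $I(X_i;M|Z^n)$. For general side information we give inner and outer bounds, and a source for which the inner bound is not tight (Theorem~\ref{th:sym}).
\item If $X$ and $Z$ have no common part, vanishing leakage about single symbols restricts the rates to the one-layer region. At those rates a randomized code can hide every fixed attribute of $X^n$ (Theorem~\ref{th:att}).
\end{itemize}
In particular, there are binary sources for which minimizing the usual leakage rate \emph{forces} disclosure about individual symbols. There are others for which any positive key rate forces it.

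The difficulty lies in the converse. The standard auxiliary variable $(M,Z^{i-1},Y_{i+1}^n)$ contains measurements that the adversary never sees, so a limit on the adversary's knowledge of $X_i$ does not constrain it. Lemma~\ref{lem:trunc} thins this variable until it tells no more about $Z_i$ than $(M,Z^{n\setminus i})$ does, while keeping the direction of the sum identity that a converse needs.

\subsection*{Related Work}
One-way key generation goes back to \cite{AC,CN}, and its privacy leakage to \cite{IW,LHP}. Layering against side information appears in secure source coding \cite{VP}. Later work treats identification \cite{KC2}, hidden sources \cite{GK}, and degraded or less noisy channels, where one auxiliary variable suffices \cite{YYO}. These works measure privacy over the whole block.

The closest symbolwise formulation is that of Song, Cuff, and Poor \cite{SCP}. They impose a per-letter distortion on an eavesdropper with side information in source coding, and their inner and outer bounds do not meet in general. Our inner bound, in which the adversary in effect observes $(U_i,Z_i)$, follows their idea. Schieler and Cuff \cite{SC} obtain exact regions for secrecy systems in which past source symbols are disclosed; no such disclosure is assumed here.

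Dodis and Smith \cite{DS} construct helper data that hide every function of a source with high min-entropy. Theorem~\ref{th:att} gives the optimal rates for such a guarantee under memoryless side information. Rassouli et al.\ \cite{RRG} study disclosures that are independent of each sample, without key generation. Stealthy key generation \cite{LJJS} conceals that a key is being generated. We credit proof techniques where they are used.

Logarithms are binary unless stated otherwise. We write $h$ for the binary entropy, $a*q=a(1-q)+q(1-a)$, and $Z^{n\setminus i}$ for $Z^n$ without $Z_i$. Distances between distributions are in total variation.

\section{Key Generation with Symbolwise Privacy}

\subsection{Problem Formulation}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ according to $P_{X,Y,Z}$ on finite alphabets, with $|\cX|\ge2$.

\begin{definition}
A code consists of a randomized encoder $P_{M,S|X^n}$ with values in a finite set $\mathcal M\times\mathcal S$, where $|\mathcal S|\le|\cX|^n$, and a decoder $\hat S=g(M,Y^n)$. Its \emph{symbol leakage} and \emph{prediction leakage} are
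\begin{align*}
\Delta_n&=\frac1n\sum_{i=1}^n I(X_i;M|Z^n),\\
\Lambda_n&=\frac1n\sum_{i=1}^n I(Z_i;M|Z^{n\setminus i}).
\end{align*}
\end{definition}

Both quantities measure how much $M$ lowers the adversary's logarithmic loss. The target is an enrolled symbol in the first case, and a measurement that the adversary has not yet taken in the second.

\begin{definition}
A tuple $(R,L,R_s,\Delta)\in\mathbb R_+^4$ belongs to $\cR_{\rm sym}$ if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{gather}
\Pr(\hat S\ne S)\le\delta,\qquad \log|\mathcal M|\le n(R+\delta),\label{eq:c1}\\
I(X^n;M,Z^n)\le n(L+\delta),\label{eq:c2}\\
H(S)\ge n(R_s-\delta),\qquad I(S;M,Z^n)\le n\delta,\label{eq:c3}
\end{gather}
and $\Delta_n\le\Delta+\delta$. The region $\cR_{\rm pred}$ of tuples $(R,L,R_s,\Lambda)$ is defined in the same way, with the last condition replaced by $\Lambda_n\le\Lambda+\delta$.
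\end{definition}

Join $x$ and $z$ by an edge when $P_{X,Z}(x,z)>0$. The \emph{common part} $C$ is the connected component that contains $(X,Z)$. It is a function of $X$ and also of $Z$. We say that $X$ and $Z$ have \emph{no common part} if $C$ is constant.

\subsection{Results}
Call $(U,V)$ \emph{admissible} if $U-V-X-(Y,Z)$ is a Markov chain. By Appendix~\ref{app:card}, we may assume throughout that $|\mathcal U|\le|\cX|+5$ and $|\mathcal V|\le(|\cX|+5)(|\cX|+2)$. Put
\[
\Gamma(U)=I(U;Z)-I(U;Y).
\]
The region of \cite[Theorem 2]{KC}, which imposes only \eqref{eq:c1}--\eqref{eq:c3}, can be written as
\begin{align}
R&\ge I(X;V|Y),\label{eq:r1}\\
L&\ge I(X;Z)+I(X;V|Y)-\Gamma(U),\label{eq:r2}\\
R_s&\le I(V;Y)-I(V;Z)+\Gamma(U).\label{eq:r3}
\end{align}
Thus $\Gamma(U)$ is the benefit of the first layer.

\begin{theorem}\label{th:pred}
For every finite source, $\cR_{\rm pred}$ is the set of $(R,L,R_s,\Lambda)\in\mathbb R_+^4$ that satisfy \eqref{eq:r1}--\eqref{eq:r3} and
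\begin{equation}
\Lambda\ge I(U;Z)\label{eq:r4}
\end{equation}
for some admissible $(U,V)$.
\end{theorem}

For the symbol leakage, define
\[
\psi(\Delta)=\max\{I(U;Z):\ U-X-Z,\ I(X;U|Z)\le\Delta\}.
\]
Let $\cR_{\rm in}$ be the set of $(R,L,R_s,\Delta)\in\mathbb R_+^4$ that satisfy \eqref{eq:r1}--\eqref{eq:r3} and $\Delta\ge I(X;U|Z)$ for some admissible pair. Define $\cR_{\rm out}$ likewise, with $\psi(\Delta)\ge I(U;Z)$ as the last condition.

\begin{theorem}\label{th:sym}
For every finite source, $\cR_{\rm in}\subseteq\cR_{\rm sym}\subseteq\cR_{\rm out}$. Moreover:

i) If $P_{Z|X}$ is an erasure channel that reveals $X$ with probability $\tau\in(0,1)$, then $\cR_{\rm sym}=\cR_{\rm in}$ for every $P_{X,Y}$. The last condition becomes $\Delta\ge(1-\tau)I(X;U)$.

ii) If $X$ and $Z$ have no common part, a nonnegative tuple $(R,L,R_s,0)$ is in $\cR_{\rm sym}$ if and only if, for some $V-X-(Y,Z)$,
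\begin{equation}\label{eq:one}
\begin{gathered}
R\ge I(X;V|Y),\quad L\ge I(X;Z)+I(X;V|Y),\\
R_s\le I(V;Y)-I(V;Z).
\end{gathered}
\end{equation}

iii) There is a source with $|\cX|=8$ for which $\cR_{\rm sym}\ne\cR_{\rm in}$.
\end{theorem}

\begin{remark}[Special cases]
If $Y$ is less noisy than $Z$, then $\Gamma(U)\le0$ and the new constraints cost nothing. If $Z$ reveals a trait $T$, jointly distributed with $X$, with probability $\tau\in(0,1)$ and is otherwise erased, then
\begin{equation}
\frac1n\sum_i I(T_i;M|Z^n)=\frac{1-\tau}{\tau}\Lambda_n.\label{eq:trait}
\end{equation}
Theorem~\ref{th:pred} then gives the exact cost of protecting the traits that the adversary has not seen.
\end{remark}

\begin{remark}[False acceptance]
At a positive key rate, our codes have exponentially small false acceptance probability, by \eqref{eq:unif} below. Our converses bound $H(S|M,Z^n)/n$, which asymptotically bounds the false acceptance exponent \cite[Appendix C]{KC}. Hence our upper bounds on $R_s$ apply to that exponent too.

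We do not claim that the exponent equals the key rate, as \cite[Theorem 1]{KC} states. For example, let $X=Y$ be a uniform bit and let $Z$ be erased with probability $e\in(0,1)$. Guessing the erased bits succeeds with probability $(1-e/2)^n$ for every enrolled sequence, and $-\log(1-e/2)$ is below the key capacity $e$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:pred}]
We use the random binning method of \cite{YAG} with universal hashing, and reuse one seed over several blocks as in \cite{BTV}. The same codes will serve for Theorems~\ref{th:sym} and~\ref{th:att}.

A \emph{hash of rate $r$} multiplies a binary encoding of a length-$m$ sequence by an independent uniform binary Toeplitz matrix with $\lfloor mr\rfloor$ rows. This family is universal, and a member is described by $O(m)$ bits. Below, $\epsilon_m$ denotes quantities that decay exponentially in $m$.

\begin{lemma}\label{lem:hash}
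Let $(A^m,B^m)$ be i.i.d.\ on finite alphabets and let $\gamma>0$. Apply a fixed number of independent hashes, of total rate $r$, to $A^m$.

a) If $r\ge H(A|B)+\gamma$, then $A^m$ can be recovered from the matrices, the hash values, and $B^m$ with error at most $\epsilon_m$.

b) Let $r\le H(A|B)-\gamma$. Let $D$ take at most $|\cX|$ values, with $(A^m,B^m,D)$ independent of the matrices. Then the hash values are within $\epsilon_m$ of being uniform and independent of the matrices and $(B^m,D)$, uniformly in $D$.
\end{lemma}
This is standard; a proof is in Appendix~\ref{app:hash}.

\textbf{Achievability}: Fix an admissible pair. The right sides of \eqref{eq:r2} and \eqref{eq:r3} equal $I(X;U,Z)+I(X;V|U,Y)$ and
\[
K=H(V|U,Z)-H(V|U,Y),
\]
respectively. If $K=0$, constant $M$ and $S$ suffice. Assume $K>0$ and fix $0<\gamma<K/3$.

1) \emph{An ideal block:} Draw $(U^m,V^m,X^m,Y^m,Z^m)$ i.i.d.\ and form five hashes as follows.
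\[
\begin{array}{c|c|l}
\text{value}&\text{input}&\text{rate}\\\hline
F_1&U^m&[H(U|X)-\gamma]^+\\
M_1&U^m&I(X;U|Y)+2\gamma\\
F_2&V^m&[H(V|U,X)-\gamma]^+\\
M_2&V^m&I(X;V|U,Y)+2\gamma\\
S'&V^m&K-3\gamma
\end{array}
\]
Let $\sH$ be the list of matrices, $\Theta=(\sH,F_1,F_2)$, and $M'=(M_1,M_2)$.

The rate of $(F_1,M_1)$ is at least $H(U|Y)+\gamma$. The rate of $(F_2,M_2)$ exceeds $H(V|U,Y)$ by an amount in $[\gamma,2\gamma]$. By Lemma~\ref{lem:hash}a), a decoder with $(\Theta,M',Y^m)$ recovers $U^m$, then $V^m$, and hence $S'$, with error $\epsilon_m$.

The rate of $(F_2,M_2,S')$ is at most $H(V|U,Z)-\gamma$. By Lemma~\ref{lem:hash}b), for every $f:\cX^m\to\cX$,
\begin{equation}\label{eq:unif}
\begin{gathered}
(F_2,M_2,S')\text{ is within $\epsilon_m$ of being uniform}\\
\text{and independent of }(\sH,U^m,Z^m,f(X^m)).
\end{gathered}
\end{equation}
In the same sense, $F_2$ is nearly uniform and independent of $(\sH,U^m,X^m,Z^m)$, and $F_1$ of $(\sH,X^m)$. Hence $(F_1,F_2)$ is within $\epsilon_m$ of being uniform and independent of $(\sH,X^m)$.

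All alphabets have size $2^{O(m)}$, so a change of $\epsilon_m$ in distribution changes entropies by $o(1)$. Since $(F_1,M_1)$ is a function of $(\sH,U^m)$, \eqref{eq:unif} gives
\begin{align}
H(S'|\Theta,M',Z^m)&\ge\log|\mathcal S'|-o(1),\label{eq:a1}\\
I(Z_i;\Theta,M'|Z^{m\setminus i})&\le I(U;Z)+o(1),\label{eq:a2}\\
I(\phi(X_i);\Theta,M'|Z^m)&\le I(\phi(X);U|Z)+o(1)\label{eq:a3}
\end{align}
for every $i$ and every function $\phi$ on $\cX$. The near independence of $F_2$ gives
\begin{align}
&I(X^m;\Theta,M'|Z^m)\nonumber\\
&\le I(X^m;\sH,U^m,F_2|Z^m)+H(M_2)\nonumber\\
&\le m[I(X;U|Z)+I(X;V|U,Y)+2\gamma]+o(1).\label{eq:a4}
\end{align}

2) \emph{An actual block:} Draw $\Theta$ uniformly and independently of the source. The encoder samples $(U^m,V^m)$ from the ideal conditional law given $(\Theta,X^m)$, arbitrarily if this law is undefined, and computes $(M',S')$. The law of $(\Theta,X^m)$ is within $\epsilon_m$ of the ideal one, and the same kernels generate all other variables. Thus the error bound and \eqref{eq:unif}--\eqref{eq:a4} still hold.

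3) \emph{Enrollment and authentication:} Fix $k$ and take $m=\lfloor n/k\rfloor$. Encode $k$ blocks with the same $\Theta$ and independent local randomness, and ignore the leftover symbols. The description $M$ consists of $\Theta$ and the $k$ values of $M'$. The key consists of the $k$ values of $S'$ and is decoded block by block. The storage rate is
\[
I(X;V|Y)+4\gamma+O(1/k)+o(1).
\]
The seed is independent of the source, and the blocks are independent given the seed. Therefore \eqref{eq:a1} and \eqref{eq:a4} add over blocks, while \eqref{eq:a2} and \eqref{eq:a3} are unaffected by the other blocks. Taking $\gamma$ small, $k$ large, and then $n$ large proves achievability.

\textbf{Converse}: The main step is the following inequality.

\begin{lemma}[Truncated sum identity]\label{lem:trunc}
Let $M-X^n-(Y^n,Z^n)$ and $\lambda_i=I(Z_i;M|Z^{n\setminus i})$. There are variables $U_1,\dots,U_n$, with $U_i$ a function of $(M,Z^{i-1},Y_{i+1}^n)$ and an independent coin, such that $I(U_i;Z_i)\le\lambda_i$ and
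\[
I(M;Z^n)-I(M;Y^n)\le\sum_{i=1}^n[I(U_i;Z_i)-I(U_i;Y_i)].
\]
\end{lemma}

\begin{proof}
Csisz\'ar's identity \cite{CK} telescopes the quantities $I(M;Z^i,Y_{i+1}^n)$. We instead allow each $Z_j$ to be omitted at price $\lambda_j$. For $0\le i\le n$, let
\[
\Phi_i=\min_{\cA\subseteq[1:i]}\Big\{I(M;Z_\cA,Y_{i+1}^n)+\sum_{j\in[1:i]\setminus\cA}\lambda_j\Big\}.
\]
This is the convolution of a submodular function with a modular one, familiar from polymatroid theory \cite{Ed}.

Clearly $\Phi_0=I(M;Y^n)$. Since the $Z_j$ are independent, for any index set $\mathcal B$ not containing $j$,
\[
I(M;Z_j|Z_{\mathcal B})=I(M,Z_{\mathcal B};Z_j)\le\lambda_j.
\]
The chain rule gives $I(M;Z^n)\le I(M;Z_\cA)+\sum_{j\notin\cA}\lambda_j$ for every $\cA$. Hence $\Phi_n=I(M;Z^n)$.

Let $\cA\subseteq[1:i-1]$ attain $\Phi_{i-1}$. Put $T_i=(M,Z_\cA,Y_{i+1}^n)$ and
\[
b=I(M;Z_\cA,Y_{i+1}^n)+\sum_{j\in[1:i-1]\setminus\cA}\lambda_j.
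\]
The pair $(Y_i,Z_i)$ is independent of $(Z_\cA,Y_{i+1}^n)$, so $\Phi_{i-1}=b+I(T_i;Y_i)$. The candidates $\cA\cup\{i\}$ and $\cA$ for $\Phi_i$ have values $b+I(T_i;Z_i)$ and $b+\lambda_i$. Therefore
\begin{equation}
\Phi_i-\Phi_{i-1}\le\min\{I(T_i;Z_i),\lambda_i\}-I(T_i;Y_i).\label{eq:step}
\end{equation}
If $I(T_i;Z_i)\le\lambda_i$, set $U_i=T_i$. Otherwise, let $U_i$ equal $T_i$ with probability $\lambda_i/I(T_i;Z_i)$ and an erasure symbol with the remaining probability. In both cases $I(U_i;Z_i)$ equals the minimum in \eqref{eq:step}, and $I(U_i;Y_i)\le I(T_i;Y_i)$. Summing \eqref{eq:step} over $i$ proves the lemma.
\end{proof}

Now take a code that satisfies \eqref{eq:c1}--\eqref{eq:c3} and $\Lambda_n\le\Lambda+\delta$. Fano's inequality gives $H(S|M,Y^n)\le n\eta$, where $\eta=1/n+\delta\log|\cX|$. Write
\[
W=(M,S),\qquad G=I(M;Z^n)-I(M;Y^n).
\]
Take $U_i$ from Lemma~\ref{lem:trunc} and set $V_i=(W,Z^{i-1},Y_{i+1}^n)$. Then $U_i-V_i-X_i-(Y_i,Z_i)$. Let $Q$ be an independent uniform index in $[1:n]$, and put
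\[
U=(Q,U_Q),\quad V=(Q,V_Q),
\]
and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. This pair is admissible, and the lemma gives
\begin{equation}
I(U;Z)\le\Lambda_n,\qquad G\le n\Gamma(U).\label{eq:G}
\end{equation}

For the storage rate,
\begin{align}
\log|\mathcal M|&\ge I(X^n;M|Y^n)\ge I(X^n;W|Y^n)-n\eta\nonumber\\
&\overset{(a)}{=}\sum_i I(X_i;W,X^{i-1},Y^{n\setminus i},Z^{i-1}|Y_i)-n\eta\nonumber\\
&\ge nI(X;V|Y)-n\eta,\label{eq:R}
\end{align}
where $(a)$ holds because the source is memoryless and $Z^{i-1}$ is independent of $(W,X_i,Y_i^n)$ given $(X^{i-1},Y^{i-1})$.

For the leakage rate, the chain $M-X^n-(Y^n,Z^n)$ gives
\begin{align}
I(X^n;M|Z^n)&=I(X^n;M|Y^n)-G\nonumber\\
&\ge nI(X;V|Y)-G-n\eta.\label{eq:L}
\end{align}

For the key rate,
\begin{align}
n(R_s-2\delta)&\le H(S|M,Z^n)\nonumber\\
&\le I(S;Y^n|M)-I(S;Z^n|M)+n\eta\nonumber\\
&=I(W;Y^n)-I(W;Z^n)+G+n\eta\nonumber\\
&\overset{(a)}{=}n[I(V;Y)-I(V;Z)]+G+n\eta,\label{eq:K}
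\end{align}
where $(a)$ follows by telescoping $I(W;Z^i,Y_{i+1}^n)$.

Together, \eqref{eq:G}--\eqref{eq:K} give \eqref{eq:r1}--\eqref{eq:r4} up to terms that vanish as $n\to\infty$ and $\delta\to0$. The cardinality bounds and compactness yield a limiting admissible pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
The inner bound follows from the same codes and \eqref{eq:a3}, with $\phi$ the identity.

For the outer bound, put $U^*=(Q,M,Z^{n\setminus Q})$. Then $U^*-X-Z$ and
\begin{equation}
I(U^*;Z)=\Lambda_n,\qquad I(X;U^*|Z)=\Delta_n.\label{eq:star}
\end{equation}
Thus $\Lambda_n\le\psi(\Delta_n)$. By the support lemma, $|\cX|+1$ values of $U$ suffice in the definition of $\psi$. The nondecreasing function $\psi$ is therefore right-continuous, by compactness. Hence $(R,L,R_s,\Delta)\in\cR_{\rm sym}$ implies $(R,L,R_s,\psi(\Delta))\in\cR_{\rm pred}$, and Theorem~\ref{th:pred} applies.

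i) Here $I(U;Z)=\tau I(X;U)$ and $I(X;U|Z)=(1-\tau)I(X;U)$. So $\psi(\Delta)\le\tau\Delta/(1-\tau)$, which gives $\cR_{\rm out}\subseteq\cR_{\rm in}$.

ii) If $U-X-Z$ and $I(X;U|Z)=0$, then $P_{U|X=x}=P_{U|Z=z}$ on every edge $(x,z)$. These laws are constant on each component, so
\begin{equation}
I(X;U|Z)=0\ \Longrightarrow\ I(U;Z|C)=0.\label{eq:dm}
\end{equation}
With $C$ constant we get $\psi(0)=0$. The outer bound then has $\Gamma(U)\le0$, which gives \eqref{eq:one}. The inner bound with constant $U$ attains \eqref{eq:one}.

iii) See Appendix~\ref{app:counter}.
\end{proof}

\subsection{Binary Examples}
Both examples are verified in Appendix~\ref{app:ex}.

1) \emph{A noisy adversary:} Let $X$ be a uniform bit. Let $Y$ be its output through an erasure channel with erasure probability $p\in(0,1)$, and $Z$ its output through a BSC$(q)$ with $0<q<1/2$. At $\Delta=0$, the region consists of the nonnegative triples with
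\begin{equation}\label{eq:ex0}
\begin{gathered}
R\ge px,\qquad L\ge1-h(q)+px,\\
R_s\le(h(q)-p)x
\end{gathered}
\end{equation}
for some $x\in[0,1]$. For $p\le h(q)$ and unrestricted $R$ and $L$, the largest key rate at symbol leakage $\Delta$ is
\begin{equation}
\max\{k(a):\ a\in[0,\tfrac12],\ h(a*q)-h(a)\le\Delta\},\label{eq:ex1}
\end{equation}
where $k(a)=(1-p)h(a)-h(a*q)+h(q)$.

If $p\ge h(q)$, the ordinary key capacity is positive, but no positive key rate is possible at $\Delta=0$. If $4q(1-q)<p<h(q)$, the key rate $h(q)-p$ is possible at $\Delta=0$, but only with $L\ge1-h(q)+p$. A strictly smaller $L$ is achievable at this key rate when $\Delta$ is unrestricted. The two notions of privacy are therefore in conflict.

2) \emph{A biased source:} Let $X\sim\mathrm{Bern}(\pi)$, and let $Y$ be its output through a BSC$(p)$ with $0<p<1/2$. Let $Z$ reveal $X$ with probability $\tau$, where $0<\tau<1-h(p)$. For all small $\pi>0$, the ordinary key capacity is positive and the key capacity at $\Delta=0$ is zero. So the constraint on $\Delta$ in Theorem~\ref{th:sym}i) can be decisive.

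\section{Key Generation with Attribute Privacy}
A sensitive attribute may depend on many symbols, and the designer may not know which attribute matters. We now require the code to protect whichever one is chosen.

\subsection{Problem Formulation}
The \emph{attribute leakage} of a code is
\[
\alpha_n=\max_{f:\cX^n\to\cX}I(f(X^n);M|Z^n).
\]
It is not normalized by $n$. The function $f$ may depend on the code, but not on the outcome of the encoder's randomness. All coordinates and all binary attributes are included, so $\Delta_n\le\alpha_n$.

\begin{definition}
A triple $(R,L,R_s)\in\mathbb R_+^3$ belongs to $\cR_{\rm att}$ if, for every $\delta>0$ and all large $n$, some code satisfies \eqref{eq:c1}--\eqref{eq:c3} and $\alpha_n\le\delta$.
\end{definition}

\subsection{Result}
\begin{theorem}\label{th:att}
i) If $X$ and $Z$ have no common part, then $\cR_{\rm att}$ is the region \eqref{eq:one}. Thus it equals the section of $\cR_{\rm sym}$ at $\Delta=0$.

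ii) For every finite source, with $R$ and $L$ unrestricted, the largest key rate under either $\alpha_n\to0$ or $\Delta_n\to0$ is
\[
\max_{V-X-(Y,Z)}[I(V;Y,C)-I(V;Z)].
\]

In both parts, the codes can be chosen so that even $\max_f I(f(X^n);M,S|Z^n)\to0$. That is, attributes remain hidden if the key is stolen.
\end{theorem}

\begin{remark}[Attributes with large range]
For a function $f$ with any range, access to $M$ raises the probability of guessing $f(X^n)$ by at most $\sqrt{2\alpha_n\ln2}$. This is the reduction to predicates used in entropic security \cite{DS2}. Write $1\{a=a'\}=\E[\sigma(a)\sigma(a')]$ with independent uniform signs $\sigma(\cdot)$. Then apply Pinsker's inequality to each predicate $\sigma(f(X^n))$ to replace $M$ by a fresh sample from $P_{M|Z^n}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:att}]
\textbf{Achievability}: Use the codes of Theorem~\ref{th:pred} with constant $U$, omitting $F_1$ and $M_1$. Let $W_j$ be the output $(M_2,S')$ of block $j$, and fix $f:\cX^n\to\cX$. In the tuple
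\[
(\Theta,W_1,\dots,W_k,Z^n,f(X^n)),
\]
replace $W_1,\dots,W_k$ one at a time by independent uniform strings.

At step $j$, condition on the source symbols outside block $j$, the local randomness of the other blocks, and the strings already substituted. These are independent of $\Theta$ and of the source and local randomness of block $j$. Given them, the other outputs are functions of $\Theta$, and $f(X^n)$ is a fixed function of the source in block $j$. By \eqref{eq:unif}, the step changes the law by at most $\epsilon_m$.

After $k$ steps, the seed and the outputs are independent of $(Z^n,f(X^n))$. Since $k$ is fixed, $k\epsilon_m$ decays exponentially in $n$. Hence $I(f(X^n);M,S|Z^n)\to0$ uniformly in $f$, which attains \eqref{eq:one}.

For ii), apply this construction to the source $(X,(Y,C),Z)$ and append $C^n$ to $M$. The adversary can already compute $C^n$ from $Z^n$.

\textbf{Converse}: Part i) follows from $\Delta_n\le\alpha_n$ and Theorem~\ref{th:sym}ii). For ii), apply \eqref{eq:K} with $(Y,C)$ in place of $Y$. Now
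\begin{align*}
G&=I(M;Z^n)-I(M;Y^n,C^n)\le I(M;Z^n|C^n)\\
&\le\sum_i I(Z_i;M,Z^{n\setminus i}|C_i)=nI(U^*;Z|C).
\end{align*}
By \eqref{eq:star}, $I(X;U^*|Z)=\Delta_n\to0$. The support lemma bounds the alphabet of $U^*$ while preserving both of these informations. Compactness and \eqref{eq:dm} then give $I(U^*;Z|C)\to0$, and \eqref{eq:K} yields the claim.
\end{proof}

The region $\cR_{\rm sym}$ for general side information and $\Delta>0$ is not determined here. By Theorem~\ref{th:sym}iii), the formula of the erasure case does not extend to it.

\appendices

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
By the Chernoff bound, $-\log P(A^m|B^m)$ lies within $m\gamma/2$ of $mH(A|B)$ on an event $\mathcal E$ of probability at least $1-\epsilon_m$.

a) Given $B^m$, at most $2^{m(H(A|B)+\gamma/2)}$ sequences are compatible with $\mathcal E$. Each incorrect one has the observed hash values with probability at most $2^{-mr+O(1)}$. The union bound proves the claim.

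b) The leftover hash lemma \cite[Lemma 2.4]{DORS} states the following. If a variable can be guessed from side information with probability at most $\beta$, then an $\ell$-bit universal hash of it is within $\frac12\sqrt{2^\ell\beta}$ of being uniform and independent of the hash function and the side information. Conditioned on $\mathcal E$, the probability of guessing $A^m$ from $(B^m,D)$ is at most
\[
|\cX|\,2^{-m(H(A|B)-\gamma/2)}/\Pr(\mathcal E).
\]
A concatenation of independent universal hashes is universal, so the cited lemma gives an exponentially small distance. Removing the conditioning adds at most $2\Pr(\mathcal E^c)$.

\section{Cardinality Bounds}\label{app:card}
Each expression in $\cR_{\rm in}$, $\cR_{\rm out}$, and Theorem~\ref{th:pred} is determined by the source and the six entropies of $X$, $Y$, and $Z$ given $U$ or given $V$. The support lemma \cite{CK} preserves $d$ averages of continuous functions with $d$ values.

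With $P_{X|V}$ fixed, the six entropies and $P_X$ are averages of continuous functions of $P_{V|U=u}$. Hence $|\cX|+5$ values of $U$ suffice. Next, for each $u$, we can preserve $P_{X|U=u}$ and the three entropies given $(V,U=u)$ with $|\cX|+2$ values of $V$. Including $U$ in the new $V$ restores the Markov chain and gives the stated bound.

\section{Proof of Theorem~\ref{th:sym}iii)}\label{app:counter}
This appendix uses nats. We need the refined Pinsker inequality \cite{OW} for the binary divergence: for $0<p<1/2$ and $0\le r\le1$,
\begin{equation}
d(r\|p)\ge\kappa(p)(r-p)^2,\quad \kappa(p)=\frac{\ln((1-p)/p)}{1-2p}.\label{eq:ow}
\end{equation}

Let $T,B,A$ be uniform bits and $N\sim\mathrm{Bern}(p)$, all independent, with $p=10^{-6}$. Set
\[
X=(T,N,B),\qquad Y=(T\oplus N,\ A,\ B\oplus AT).
\]
Let $Z$ reveal $T$ with probability $\tau=1/4$ and be erased otherwise. Write $t=(-1)^T$, $y=(-1)^{T\oplus N}$, $\rho=1-2p$, and $K_0=I(X;Y)-I(X;Z)$. Note that $\kappa=\kappa(p)>13.8$ and $\rho^2>\ln2$.

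\emph{A bound on $\cR_{\rm in}$:} For any admissible pair,
\begin{align*}
I(X;Y|V)&\ge\tfrac12[H(B|V)+H(B\oplus T|V)]\\
&\ge\tfrac12H(T|V)\ge I(X;Z|V).
\end{align*}
Hence $I(V;Y)-I(V;Z)\le K_0$.

Let $a=\E[t|U]$, $b=\E[y|U]$, and $c=\E[t(N-p)|U]$. Then $\rho a=b+2c$, so $\rho^2a^2\le2b^2+8c^2$. We also have
\begin{gather*}
I(U;T)\le(\ln2)\,\E a^2,\qquad \E b^2\le2I(U;Y),\\
\E c^2\le I(U;N|T)/\kappa.
\end{gather*}
The first is the bound $h(r)\ge4r(1-r)$, with $h$ in bits. The second follows from Pinsker's inequality. The third follows from Jensen's inequality and \eqref{eq:ow}, applied to $r=\Pr(N=1|U,T)$. Combining them,
\[
\Gamma(U)=\tfrac14I(U;T)-I(U;Y)\le\frac2\kappa I(U;N|T).
\]
Finally, $I(U;N|T)\le I(U;X)-\tau I(U;T)=I(X;U|Z)$. Every tuple in $\cR_{\rm in}$ therefore satisfies
\begin{equation}
R_s\le K_0+0.15\,\Delta.\label{eq:single}
\end{equation}

\emph{A code on pairs of letters:} Put
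\[
w(N)=\frac{\rho((-1)^N-\rho)}{1-\rho^2},
\]
so that $\E w(N)=0$ and $\E[w(N)(-1)^N]=\rho$. For small $\varepsilon>0$, define $U\in\{\pm1\}$ by
\[
\E[U|X_1,X_2]=\varepsilon t_1t_2\,[1-w(N_1)w(N_2)].
\]
Since $N_j$ is independent of $Y_j$ and $t_j=y_j(-1)^{N_j}$,
\[
\E[U|Y_1,Y_2]=\varepsilon y_1y_2(\rho^2-\rho^2)=0.
\]
So $U$ is independent of $(Y_1,Y_2)$. Moreover, $\E[U|X_j]=0$ for $j=1,2$, and
\[
\E[U|X_1,T_2]=\E[U|T_1,X_2]=\varepsilon t_1t_2.
\]
With $\iota=I(U;T_1,T_2)>0$, it follows that
\[
I(U;Z_1,Z_2)=\tau^2\iota,\quad I(X_j;U|Z_1,Z_2)=\tau(1-\tau)\iota.
\]
Apply the codes of Theorem~\ref{th:pred} to pairs of letters, with this $U$ and $V=(X_1,X_2)$. Use \eqref{eq:a3} with $\phi$ equal to either coordinate. For large enough $R$ and $L$, we achieve $\Delta=\tau(1-\tau)\iota>0$ and, per original letter,
\[
R_s=K_0+\tau^2\iota/2=K_0+\Delta/6.
\]
This violates \eqref{eq:single}.

\section{Proofs for the Binary Examples}\label{app:ex}
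\emph{Example 1:} By Mrs.\ Gerber's lemma \cite{WZ}, the function $s\mapsto h(q*h^{-1}(s))$ is convex. Let $V-X-(Y,Z)$ and $x=I(V;X)$. The chord bound and Jensen's inequality give
\begin{equation}
(1-h(q))x\le I(V;Z)\le1-h(q*h^{-1}(1-x)).\label{eq:mgl}
\end{equation}
Also $I(V;Y)=(1-p)x$ and $I(X;V|Y)=px$. An erased copy of $X$ attains the lower bound in \eqref{eq:mgl}, so \eqref{eq:one} reduces to \eqref{eq:ex0}.

Now take $V=X$ and let $U$ be the output of a BSC$(a)$. The key rate is $k(a)$, and $I(X;U|Z)=h(a*q)-h(a)$. This attains \eqref{eq:ex1}. For every $p<1$ we have $k(a)>0$ for small $a>0$, since $h$ has infinite slope at $0$. If $p>4q(1-q)$, then $(1-2q)^2>1-p$, and a second-order expansion shows that $\Gamma(U)>0$ for $a$ slightly below $1/2$. This lowers \eqref{eq:r2} strictly without lowering \eqref{eq:r3}.

For the converse of \eqref{eq:ex1}, take $(U,V)$ from $\cR_{\rm out}$ and define $a\in[0,1/2]$ by $I(U;Z)=1-h(a*q)$. By \eqref{eq:mgl} and $p\le h(q)$,
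\[
I(U;X)\ge1-h(a),\quad I(V;Y)-I(V;Z)\le h(q)-p.
\]
Hence \eqref{eq:r3} gives $R_s\le k(a)$. Since $I(U;Z)\le\psi(\Delta)$, we can erase a maximizer of $\psi(\Delta)$ to obtain $U'$ with $I(U';Z)=I(U;Z)$ and $I(X;U'|Z)\le\Delta$. Applying \eqref{eq:mgl} to $U'$ gives
\[
\Delta\ge I(U';X)-I(U';Z)\ge h(a*q)-h(a).
\]

\emph{Example 2:} Let $U=1$ whenever $X=1$, and with probability $\pi/(1-\pi)$ when $X=0$. Otherwise let $U=0$. Then $X$ is uniform given $U=1$ and constant given $U=0$. With $V=X$, the key rate is $2\pi(1-h(p)-\tau)>0$.

On the other hand, bounding divergence by $\chi^2$-divergence and using \eqref{eq:ow} gives, in nats,
\[
d(r*p\,\|\,\pi*p)\le\frac{(r-\pi)^2}{p(1-p)}\le\frac{d(r\|\pi)}{p(1-p)\kappa(\pi)}.
\]
Average this over $r=\Pr(X=1|V)$. Since $\kappa(\pi)\to\infty$ as $\pi\to0$, for small $\pi$ we get $I(V;Y)\le\tau I(V;X)=I(V;Z)$ for every $V$. By \eqref{eq:one}, the key capacity at $\Delta=0$ is zero.

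\end{document}
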